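# Sharp Ergodicity Conditions and Global Likelihood Theory for the Autoregressive Conditional Accelerated Fréchet Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The autoregressive conditional accelerated Fréchet (AcAF) model of Ji, Li and Zhang describes a series of maxima through a dynamic scale and competing dynamic tail indices. Its geometric ergodicity was proved for distinct autoregressive coefficients in $[0,1)$, and uniqueness of the conditional maximum likelihood estimator (cMLE) was left open. We give a necessary and sufficient condition for geometric ergodicity with two or more risks, nonconstant feedback, and coefficients in $(-1,1]$ of which at most one equals $1$. In particular, a tail index may have a unit root.

We then settle uniqueness for stationary data from a model with no unit root and distinct tail-index recursions, on parameter sets that fix the labels and contain the true value in their interior. On a compact set that avoids unit roots, the global cMLE is eventually unique, strongly consistent and asymptotically normal. On a compact set that reaches them, it can be inconsistent. A margin $\varepsilon_n\to0$ from the unit roots restores consistency on every such compact set if and only if $\varepsilon_n\log n\to\infty$. Capping each log-density at a diverging level $o(n)$ gives the same estimator on expanding parameter sets, with no margin.

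**Keywords**: competing risks, extreme value analysis, geometric ergodicity, global maximum likelihood, nonlinear time series.

## 1 Introduction

The largest loss in a financial system may come from any of several competing sources, and the source is usually not recorded. Dynamic models for maxima try to recover these sources from the observed series. To use such a model, one needs to know which parameters give a stable process, and whether maximizing the likelihood finds the right parameter.

Zhao, Zhang and Chen [18] introduced the autoregressive conditional Fréchet model. Ji, Li and Zhang [10] combined it with the accelerated max-stable laws of Cao and Zhang [4] to obtain the AcAF model, whose two tail indices represent endopathic and exopathic risk. Their Theorem 2.2 gives stationarity and geometric ergodicity when the three autoregressive coefficients are distinct and lie in $[0,1)$. Their Theorems 3.1 and 3.2 show that some local maximizer of the likelihood is weakly consistent and asymptotically normal. They leave uniqueness of the cMLE open, and their Proposition 3.3 proves it only on a set defined through the unknown true location. Our comparisons and numbering refer to the arXiv version of [10].

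General theories of ergodicity and consistency for observation-driven models are developed in [7, 8, 15]. Stationarity with a unit root is known for integrated GARCH [12] and for an integrated score-driven tail shape [5]. For independent extreme value data, Dombry [6] and Bücher and Segers [3] study the likelihood locally or on compact sets, and Zhang and Shaby [17] prove global uniqueness. Reverbel and Segers [13] remove compactness in a Fréchet regression with fixed support. The AcAF likelihood combines an unknown endpoint, unlabelled risks and filters that may have unit roots, and these results do not cover it.

This paper makes three contributions. First, we replace the sufficient condition of [10] by a necessary and sufficient one, which also covers one unit root. Second, we resolve the uniqueness question. The answer is positive away from unit roots and negative for some compact sets allowed in [10], and the transition occurs at distance of order $1/\log n$ from the unit roots. Third, we show that on a rapidly expanding parameter set, a distant parameter can beat the true one only if a single observation contributes order $n$ to the log-likelihood. This gives an asymptotically normal estimator that needs no prior bound on the parameter.

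Several tools are borrowed. The minorization uses controllability as in [11, Chapter 7]. The likelihood inequality adapts Hellinger bracketing [16] to conditional densities. The division into local concavity and global exclusion follows [17], and our counterexample is a dynamic version of the unbounded likelihood discussed there. Allowing subexponential density peaks is an idea from mixture models [14].

Section 2 presents the model and the ergodicity theorem. Section 3 treats estimation, and Section 4 concludes. All proofs are in the Appendix.

## 2 Autoregressive conditional accelerated Fréchet model

### 2.1 Model specification

Fix $k\ge2$ and let $Y_{jt}$, $1\le j\le k$, be independent unit Fréchet variables. Put
$$X_t=(X_{0t},\dots,X_{kt})=(\log\sigma_t,\log\alpha_{1t},\dots,\log\alpha_{kt}).$$
The model is
$$Q_t=\mu+\sigma_t\max_{1\le j\le k}Y_{jt}^{1/\alpha_{jt}},\tag{1}$$
$$X_{i,t+1}=b_iX_{it}+g_i(Q_t),\qquad g_i(q)=a_i+c_ie^{-d_iq},\qquad 0\le i\le k.\tag{2}$$
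Write $\vartheta_i=(a_i,b_i,c_i,d_i)$. The model of [10] has $k=2$ and
$$\vartheta_0=(\beta_0,\beta_1,-\beta_2,\beta_3),\quad \vartheta_1=(\gamma_0,\gamma_1,\gamma_2,\gamma_3),\quad \vartheta_2=(\delta_0,\delta_1,\delta_2,\delta_3).$$
Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is total variation distance, with values in $[0,1]$.

### 2.2 Stationarity and ergodicity

The process $\{X_t\}$ is a Markov chain on $\mathbb R^{k+1}$ with kernel $P$. It is *geometrically ergodic* if there are an invariant law $\pi$, a number $r<1$ and finite constants $C(x)$ such that $\|P^t(x,\cdot)-\pi\|\le C(x)r^t$ for all $x$ and $t$. The relevant distinctness condition is:

**(D)** The pairs $(b_i,d_i)$ with $b_i\neq0$ are pairwise distinct.

When $b_\iota=1$ for one index $\iota$, we also need two *limit chains*, obtained by freezing $X_{\iota t}$ at $+\infty$ or $-\infty$ in (1).

- If $\iota=0$, set $Q_t=\infty$ in the $+$ chain and $Q_t=\mu$ in the $-$ chain.
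- If $\iota\ge1$, replace $Y_{\iota t}^{1/\alpha_{\iota t}}$ by $1$ in the $+$ chain. In the $-$ chain, replace it by $\infty$ when $Y_{\iota t}>1$ and by $0$ otherwise.

The other $k$ coordinates follow (2), with $g_i(\infty)=a_i$. Under (D), each limit chain has a unique stationary law, as shown in Appendix A. Denote the stationary expectations by $E_\pm$ and define
$$\Delta_\pm=E_\pm\, g_\iota(Q_t).$$

**Theorem 2.1.** *Let $c_i\ne0$, $d_i>0$ and $-1<b_i\le1$ for all $i$.*

*(i) Suppose all $|b_i|<1$. There is a unique invariant law $\pi$, and the stationary process $\{(X_t,Q_t)\}$ is geometrically $\phi$-mixing. There are $C<\infty$, $r<1$ and an affine subspace $\mathcal A$ such that, for all $t$,*
$$\|P^t(x,\cdot)-\pi\|\le C(1+|x|)r^t\quad(x\in\mathcal A),\qquad \|P^t(x,\cdot)-\pi\|=1\quad(x\notin\mathcal A).$$
*The chain is geometrically ergodic if and only if (D) holds.*

*(ii) Suppose $b_\iota=1$ for exactly one index $\iota$. The chain is geometrically ergodic if and only if (D) holds and $\Delta_+<0<\Delta_-$.*

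**Remark 1.** Part (ii) gives new ergodic models with the signs used in [10]. If $\gamma_1=1$ and $\gamma_2>0$, the drift condition reads
$$E_+e^{-\gamma_3Q_t}<-\gamma_0/\gamma_2<E_-e^{-\gamma_3Q_t}.$$
This interval is nonempty for all large $\gamma_3$. Indeed, the limit chains do not involve $\vartheta_1$, and their stationary scales exceed some $\sigma_*>0$. Hence $Q_t\ge\mu+\sigma_*$ in the $+$ chain, while $Q_t<\mu+\sigma_*/2$ has positive probability in the $-$ chain. In contrast, a single unit root in the scale with $\beta_2>0$ gives $\Delta_-<\Delta_+$, so that model is never geometrically ergodic.

## 3 Parameter estimation

Let $\theta=(\mu,\vartheta_0,\dots,\vartheta_k)$ range over
$$\Theta_*=\{\theta:\ |b_i|\le1,\ d_i\ge0\text{ for all }i\}.$$
For $k=2$, this contains the parameter space $\Theta_s$ of [10], which also admits $b_i=1$. Throughout this section we assume the following.

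**Assumption 1.** The observations $Q_1,\dots,Q_n$ come from the stationary process with parameter $\theta_0=(\mu_0,\vartheta_0^0,\dots,\vartheta_k^0)$, where $|b_i^0|<1$, $c_i^0\neq0$ and $d_i^0>0$ for all $i$.

Condition (D) is not needed. Let $\mathcal O$ be the finite set obtained from $\theta_0$ by permuting $\vartheta_1^0,\dots,\vartheta_k^0$.

For $\xi=(\mu,x)$, put $\sigma=e^{x_0}$, $\alpha_j=e^{x_j}$, $y=q-\mu$ and $z_j=(\sigma/y)^{\alpha_j}$. For $y>0$, the conditional distribution function and density are
$$F(q;\xi)=e^{-V},\qquad f(q;\xi)=\frac{e^{-V}}{y}\sum_{j=1}^k\alpha_jz_j,\qquad V=\sum_{j=1}^kz_j.\tag{3}$$
Both vanish for $y\le0$. Compute $\tilde X_t(\theta)$ from (2), starting at an arbitrary fixed value $\tilde X_1=\tilde x$. Set
$$\xi_t(\theta)=(\mu,\tilde X_t(\theta)),\qquad \ell_t(\theta)=\log f(Q_t;\xi_t(\theta)),\qquad L_n(\theta)=\sum_{t=1}^n\ell_t(\theta).$$
We also use the capped likelihood and the expanding compact sets
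$$L_n^R(\theta)=\sum_{t=1}^n\min\{\ell_t(\theta),R\},\qquad \Theta(R)=\{\theta\in\Theta_*:\ |\mu|,|a_i|,|c_i|\le e^R,\ d_i\le R\}.$$
The sequences $R_n$ and $\varepsilon_n$ below are deterministic.

**Theorem 3.1 (Consistency).** *(i) For every open set $U\supset\mathcal O$ there is $\eta>0$ such that, almost surely, for all large $n$,*
$$\sup_{\theta\in\Theta(\eta n)\setminus U}L_n^{\eta n}(\theta)\le L_n(\theta_0)-\eta n.\tag{4}$$
*Consequently, if $R_n\to\infty$ and $R_n/n\to0$, the distance to $\mathcal O$ of any global maximizer of $L_n^{R_n}$ over $\Theta(R_n)$ tends to zero almost surely.*

*(ii) The order $n$ is optimal. There are $A<\infty$ and a neighborhood of $\mathcal O$ such that, if $R_n\ge An$, then almost surely, for all large $n$, no such maximizer lies in that neighborhood.*

Let $\ell_t^*$ be defined like $\ell_t$, with the filter started in the infinite past. The Fisher information is $\mathbf M_0=E[\nabla\ell_t^*(\theta_0)\nabla\ell_t^*(\theta_0)^T]$.

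**Theorem 3.2 (Asymptotic normality).** *The matrix $\mathbf M_0$ is positive definite if and only if $\vartheta_1^0,\dots,\vartheta_k^0$ are pairwise distinct. In that case, let $U_0$ be a sufficiently small closed ball centered at $\theta_0$. Almost surely, for all large $n$, $L_n$ has exactly one maximizer $\hat\theta_n$ over $U_0$. Moreover, $\hat\theta_n\to\theta_0$ almost surely,*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}N(0,\mathbf M_0^{-1}),$$
*and $n^{-1}\sum_{t\le n}\nabla\ell_t(\hat\theta_n)\nabla\ell_t(\hat\theta_n)^T\to\mathbf M_0$ almost surely.*

The next theorem identifies $\hat\theta_n$ with global maximizers. Call a closed set $\Theta\subset\Theta_*$ *admissible* if it contains $\theta_0$ in its interior and contains no other point of $\mathcal O$. The last requirement only fixes the labels. For $0\le\varepsilon_n\to0$, put
$$\Theta_n=\{\theta\in\Theta:\ \max_i|b_i|\le1-\varepsilon_n\}.$$

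**Theorem 3.3 (Asymptotic uniqueness).** *Suppose $\vartheta_1^0,\dots,\vartheta_k^0$ are pairwise distinct.*

*(i) For every admissible $\Theta$ there is $\eta>0$ with the following property. If $R_n\to\infty$ and $R_n\le\eta n$ eventually, then almost surely, for all large $n$, $\hat\theta_n$ is the unique global maximizer of $L_n^{R_n}$ over $\Theta\cap\Theta(R_n)$.*

*(ii) If $\Theta$ is admissible and compact and $\varepsilon_n\log n\to\infty$, then almost surely, for all large $n$, $\hat\theta_n$ is the unique global maximizer of the uncapped likelihood $L_n$ over $\Theta_n$. If $\max_i|b_i|<1$ throughout $\Theta$, this holds over $\Theta$ itself.*

*(iii) If $\liminf\varepsilon_n\log n<\infty$, there is an admissible compact $\Theta$ such that, along a subsequence and with probability tending to one, no global maximizer of $L_n$ over $\Theta_n$ lies in $U_0$.*

**Remark 2.** Part (ii) removes the constraint involving $\mu_0$ from Proposition 3.3 of [10]. Part (iii) includes $\varepsilon_n=0$. When $k=2$ and $\theta_0$ is interior to $\Theta_s$, the set in (iii) can be taken inside $\Theta_s$. Compactness in $\Theta_s$ therefore does not make the global cMLE consistent.

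**Remark 3.** If $\tilde x_1=\dots=\tilde x_k$, the likelihood is invariant under relabelling. Theorems 3.1 and 3.2 then show that, for distinct tail recursions, the maximizers of $L_n^{\sqrt n}$ over $\Theta(\sqrt n)$ are eventually exactly the $k!$ relabellings of $\hat\theta_n$. This procedure uses no knowledge of $\theta_0$.

## 4 Conclusion

With at most one unit root, geometric ergodicity of the AcAF model is decided by the pairs $(b_i,d_i)$ and, in the unit-root case, by two limiting drifts. For stable true dynamics with distinct tail recursions, the global cMLE on an admissible compact set is unique and asymptotically normal if the search stays much further than $1/\log n$ from the unit roots. A diverging cap of order $o(n)$ makes that margin unnecessary. We have not classified ergodicity with several unit roots or with $b_i=-1$. Nor have we derived the limit law of the estimator when the true model has a unit root or two identical tail recursions.

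## Appendix A. Proof of Theorem 2.1

The constants $C$ and $c$ are positive and may change from line to line. Put $B=\operatorname{diag}(b_i)$, $g=(g_i)$ and $G=\sup_{q\ge\mu}|g(q)|$. Choose $\rho\in(0,1)$ bounding all those $|b_i|$ that are less than $1$. Let $K$ be the cube of radius $M=1+G/(1-\rho)$ in the corresponding coordinates. These coordinates lie in $K$ once $\rho^t|X_0|\le1$, and they never leave $K$.

We use Harris' theorem in the form of [9]. Suppose a kernel $T$ satisfies $TW\le\lambda W+C$ for a finite function $W\ge0$ and some $\lambda\in(0,1)$. Suppose also that $T(x,\cdot)\ge\nu$ on $\{W\le w\}$, for a nonzero measure $\nu$ and some $w>2C/(1-\lambda)$. Then $T$ has a unique invariant law $\pi$, and $\|T^j(x,\cdot)-\pi\|\le C'(1+W(x))r^j$ for some $r<1$. If $T=P^N$, uniqueness gives $\pi P=\pi$, and a bound of the same form holds for $P$. Constant $W$ gives Doeblin's theorem.

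For each pair $(b,d)$ with $b\neq0$ that occurs among the $(b_i,d_i)$, define
$$v_{b,d}=\big(c_i\mathbf 1\{(b_i,d_i)=(b,d)\}\big)_i.$$
Let $\mathcal V$ be the span of these vectors. Then $B\mathcal V=\mathcal V$, and $\mathcal V$ equals the range of $B$ exactly when (D) holds.

**Lemma A.1.** *Consider a Markov chain $X_{t+1}=BX_t+g(Q_t)$ on a closed invariant set $\mathcal X$, with $Q_t\in[\mu,\infty]$ and coefficients as in Theorem 2.1(i) or (ii). Let $J\subset(\mu,\infty)$ be a compact interval with an interior point $q_*$, where $g_\iota(q_*)=0$ if $b_\iota=1$. Suppose that the conditional law of $Q_t$ given the past dominates a positive multiple of Lebesgue measure on $J$, uniformly for $X_t$ in compact subsets of $\mathcal X$.*

*Choose $x_*$ with $x_*=Bx_*+g(q_*)$, and put $\mathcal A=\{x:B(x-x_*)\in\mathcal V\}$. Then $\mathcal A$ and its complement are invariant. For every compact $\mathcal C\subset\mathcal X\cap\mathcal A$ and every large $N$, the measures $P^N(x,\cdot)$, $x\in\mathcal C$, dominate a common nonzero measure.*

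*Proof.* With $h=g-g(q_*)$,
$$X_t-x_*=B^t(X_0-x_*)+\sum_{j=0}^{t-1}B^jh(Q_{t-1-j}).\tag{A.1}$$
For $j\ge1$,
$$B^jh(q)=\sum_{(b,d)}b^j(e^{-dq}-e^{-dq_*})v_{b,d}\in\mathcal V.$$
Since $B$ is a bijection of its range and maps $\mathcal V$ onto itself, the invariance claims follow.

Over a fixed number of steps, trajectories from $\mathcal C$ stay in a compact set. It therefore suffices to prove the minorization when the $Q_t$ are independent and uniform on $J$.

For every $j_0\ge0$, the vectors $B^jg'(q)$ with $j>j_0$ and $q\in\operatorname{int}J$ span $\mathcal V$. Indeed, a linear functional that annihilates them annihilates every $v_{b,d}$, by linear independence of the exponentials in $q$ and then the Vandermonde determinant in $b$. Choosing vectors one at a time, we obtain a basis with strictly increasing exponents $j$. Hence, for some $m$, the map
$$\Phi(q_1,\dots,q_m)=\sum_{j=1}^mB^jh(q_j)$$
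into $\mathcal V$ is a submersion at an interior point of $J^m$. The image of the uniform law under $\Phi$ thus dominates a multiple of Lebesgue measure on a ball in $\mathcal V$, of radius $2\delta$ say. If $\mathcal V=\{0\}$, this measure is a point mass.

If $x\in\mathcal A$ and $|x-x_*|<\delta$, then $B^{m+1}(x-x_*)$ belongs to $\mathcal V$ and has norm less than $\delta$. All the corresponding translates of that ball contain one common ball of radius $\delta$. Adding the independent term $h(Q_m)$ in (A.1) gives a common minorant of $P^{m+1}(x,\cdot)$ for these $x$.

It remains to reach this neighborhood of $x_*$ from $x\in\mathcal C$ in $N'$ steps, for any large $N'$. Without a unit root, use the constant input $q_*$. With a unit root, use the constant input $q$ that solves $g_\iota(q)=(x_{*\iota}-x_\iota)/N'$. Since $g_\iota'(q_*)\ne0$, this input exists for large $N'$ and tends to $q_*$ uniformly on $\mathcal C$. In both cases $X_{N'}\to x_*$ uniformly on $\mathcal C$. For fixed large $N'$, all inputs within a fixed small distance of the chosen one give $|X_{N'}-x_*|<\delta$. This event has probability bounded below on $\mathcal C$. ∎

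**Proof of (i).** The set $K\cap\mathcal A$ is compact, invariant and contains $x_*$. Lemma A.1 and Doeblin's theorem give a unique invariant law $\pi$ on it, with
$$\sup_{x\in K\cap\mathcal A}\|P^t(x,\cdot)-\pi\|\le Cr^t.$$
By the Markov property, this bound also gives geometric $\phi$-mixing of the stationary process $(X_t,Q_t)$.

The point $X_t-B^t(X_0-x_*)$ is the recursion started at $x_*$ with the same inputs, so it lies in $K\cap\mathcal A$. The distance from $X_t$ to $K\cap\mathcal A$ therefore tends to zero. Every invariant law is carried by this set and equals $\pi$.

Take $r\ge\rho$. From $x\in\mathcal A$, the chain enters $K\cap\mathcal A$ by a deterministic time $T$ with $r^{-T}\le(1+|x|)/\rho$. This gives the stated bound. From $x\notin\mathcal A$, the chain never enters $\mathcal A$, so the distance equals $1$. Finally, $\mathcal A=\mathbb R^{k+1}$ exactly when (D) holds. ∎

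**Proof of (ii).** If (D) fails, two indices $i\ne j$ share a pair $(b,d)$ with $0<|b|<1$. Then $c_jX_{it}-c_iX_{jt}$ follows a deterministic affine recursion with slope $b$. Any invariant law puts it at its fixed point, which it never reaches from another value. Geometric ergodicity fails. Assume (D) from now on.

*Step 1: the limit chains.* Write the state as $(Z_t,X_t')\in\mathbb R\times K$, where $Z_t=X_{\iota t}$. Put $S_m=\sum_{t<m}g_\iota(Q_t)$, so that $|S_m|\le Gm$. In the original chain, $S_m=Z_m-Z_0$.

If $\iota\ge1$, both limit chains satisfy Lemma A.1 on $K$ with $J\subset(\mu+e^M,\infty)$, because $k\ge2$. They are therefore uniformly ergodic on $K$. If $\iota=0$, they are deterministic contractions with constant $Q_t$. Let $E^\pm_{x'}$ denote expectation for the limit chains started at $x'$. In both cases
$$u_\pm(x')=\sum_{t\ge0}\big(E^\pm_{x'}g_\iota(Q_t)-\Delta_\pm\big)$$
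is bounded on $K$, and
$$E^\pm_{x'}\big[S_m+u_\pm(X'_m)-u_\pm(x')\big]=m\Delta_\pm.\tag{A.2}$$

Construct all chains from the same $Y_{jt}$. Almost surely no $Y_{jt}$ equals $1$, and then $S_m$ is continuous in the starting point $(z,x')\in[-\infty,\infty]\times K$. By bounded convergence and compactness, for fixed $m$ and real $s$,
$$E_{(z,x')}e^{sS_m}\to E^\pm_{x'}e^{sS_m}\quad\text{as }z\to\pm\infty,\ \text{uniformly on }K.\tag{A.3}$$

*Step 2: sufficiency.* Let $\Delta_+<0<\Delta_-$. By (A.2), there is $m$ with $\pm E^\pm_{x'}S_m\le-1$ on $K$. For small $s>0$,
$$E^\pm_{x'}e^{\pm sS_m}\le1-s+s^2G^2m^2\le1-s/2.$$
By (A.3), the function $W=e^{s|z|}$ satisfies $P^mW\le\lambda W+C$ on $\mathbb R\times K$, with $\lambda=1-s/4$. Hence $P^{jm}W\le\lambda W+C/(1-\lambda)$ for all $j\ge1$.

The function $g_\iota$ takes both signs, so it has a zero $q_*\in(\mu,\infty)$. Lemma A.1 applies to the compact sublevel sets of $W$. Harris' theorem for $P^{jm}$, with $j$ large, gives geometric ergodicity on $\mathbb R\times K$. Every trajectory enters this set by a deterministic time depending on its starting point.

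*Step 3: necessity.* Suppose the chain is geometrically ergodic with rate $r$ and that $\Delta_+\ge0$. Choose $s>0$ with $e^{sG}r<1$. Since $Z_t\le Z_0+Gt$,
$$|E_xe^{sZ_{t+1}}-E_xe^{sZ_t}|\le C'(x)(e^{sG}r)^t.$$
Consequently,
$$\sup_tE_xe^{sZ_t}<\infty\quad\text{for every }x.\tag{A.4}$$

We claim that $\inf_KE^+_{x'}e^{sS_m}\ge3$ for some $m$. For $\iota=0$ and $\Delta_+>0$, this follows from $S_m=m\Delta_+$. The case $\iota=0$, $\Delta_+=0$ cannot occur. There $g_0$ has one strict sign on $(\mu,\infty)$, so $Z_t$ is strictly monotone and no invariant law exists.

For $\iota\ge1$, put $\bar S_m=S_m+u_+(X_m')-u_+(X_0')$. On some subinterval of $J$, the function $g_\iota$ has one sign and is bounded away from zero. By keeping the inputs there, we find $N$ with $\inf_KP^+_{x'}(|\bar S_N|\ge1)>0$. Now use (A.2) and the inequality $e^{sv}\ge1+sv+c\mathbf 1\{|v|\ge1\}$ to get
$$\inf_KE^+_{x'}e^{s\bar S_N}>1.$$
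By the Markov property, $\inf_KE^+_{x'}e^{s\bar S_{jN}}$ grows geometrically in $j$. Since $u_+$ is bounded, the claim follows.

By (A.3), $W=e^{sz}$ now satisfies $P^mW\ge2W-C$ on $\mathbb R\times K$. Thus $P^{jm}W\ge C+2^j(W-C)$, which contradicts (A.4) wherever $W>C$. Hence $\Delta_+<0$. The same argument for $-Z_t$ and the $-$ chain gives $\Delta_->0$. ∎

## Appendix B. Proofs for Section 3

### B.1 Preliminary bounds

From now on, $X_t$ is the true stationary state and $\mathcal F_t=\sigma(Q_s:s\le t)$. With $m_i=a_i^0/(1-b_i^0)$,
$$X_{it}=m_i+c_i^0\sum_{s\ge0}(b_i^0)^se^{-d_i^0Q_{t-1-s}}.\tag{B.1}$$
Thus $X_t\in K$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the density of $Q_t$ is $f_t^0=f(\cdot\,;\mu_0,X_t)$.

Let $\xi$ range over a compact set. By (3), $f\le C\exp(-cy^{-c})$ for $0<y\le1$, and $f\le Cy^{-1-c}$ for $y\ge1$. With $A_j=e^{x_j}(x_0-\log y)$,
$$\log f=-\log y+\log\sum_je^{x_j+A_j}-\sum_je^{A_j}.$$
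The derivatives of each positive order of the log-sum-exp function are bounded. Hence $\log f$ and its $\xi$-derivatives up to order three are bounded in absolute value by $C(1+y^{-p_1}+|\log y|^{p_1})$ for some $p_1$. It follows that $\int f\,dq$ may be differentiated twice under the integral. It also follows that
$$W_t=1+(Q_t-\mu_0)^{-p_1}+|\log(Q_t-\mu_0)|^{p_1}$$
has moments of all orders.

Fix a small closed ball $U_1$ centered at $\theta_0$ on which $|b_i|<1$ and $d_i>0$. The functions $q^je^{-d_iq}$, $j\le3$, are uniformly bounded for $q>\mu_0$ and $\theta\in U_1$. Summing geometric series shows that $\tilde X_t(\theta)$ and its derivatives up to order three are uniformly bounded on $U_1$. They differ from their infinite-past versions by $O(\rho_1^t)$ for some $\rho_1<1$. Therefore
$$\sup_t\sup_{U_1}\ell_t\le C,\qquad \sum_t|\nabla^j(\ell_t-\ell_t^*)(\theta_0)|\le C\sum_t\rho_1^tW_t<\infty\quad\text{a.s.}\quad(j=0,1,2).\tag{B.2}$$
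The first bound also holds near the other points of $\mathcal O$.

Let $\omega$ range over the permutations of $\{0,\dots,k\}$ that fix $0$. Define
$$H(\xi,x^\circ)=1-\int\sqrt{f(q;\xi)f(q;\mu_0,x^\circ)}\,dq,$$
$$D(\xi,x^\circ)=|\mu-\mu_0|\vee\min_\omega\max_i|x_i-x^\circ_{\omega(i)}|.$$
Write $H_t(\theta)$ and $D_t(\theta)$ for their values at $(\xi_t(\theta),X_t)$. The squared total variation distance between the two densities is at most $2H$.

### B.2 Three lemmas

The first lemma bounds the capped likelihood without any stability assumption on the fitted filter.

**Lemma B.1.** *There is $C_0$, depending only on $k$ and $\mu_0$, with the following property. If $R_n\ge\log^2n$ eventually, then almost surely, for all large $n$, every $\theta\in\Theta(R_n)$ has a companion $\theta'\in\Theta(R_n)$ such that*
$$\max_{t\le n}|\xi_t(\theta)-\xi_t(\theta')|\le e^{-14R_n},\qquad L_n^{R_n}(\theta)-L_n(\theta_0)\le-2\sum_{t\le n}H_t(\theta')+C_0R_n.$$

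*Proof.* Write $R=R_n$ and $I=[-e^R,e^R]$.

*Step 1: brackets.* Let $\Lambda(u)=\exp(-e^{-u})$ and $w=\log y-x_0$. For $y>0$ and $w\ne0$,
$$f=\frac{\Psi(\alpha_1w,\dots,\alpha_kw)}{yw},\qquad \Psi(u)=\sum_ju_j\Lambda'(u_j)\prod_{l\ne j}\Lambda(u_l).$$
The functions $\Psi$ and $u_j\partial_j\Psi$ are bounded on $\mathbb R^k$. Hence, for $0<s\le1$,
$$|\nabla_\xi f|\le Cs^{-4}\quad\text{whenever }y\ge s\text{ and }|w|\ge s,\tag{B.3}$$
where $C$ depends only on $k$.

Take $s=e^{-3R}$ and a point $\xi'$ with $|\mu'|\le e^R$. Let $y'$ and $w'$ be the values of $y$ and $w$ at $\xi'$. Let $\mathcal E$ be the set of $q\in I$ for which either $|y'|<2s$, or $y'\ge2s$ and $|w'|<2s$. Since $dy'=y'\,dw'$ and $y'\le2e^R$, its length is at most $4s+8se^R\le12e^{-2R}$.

Let $|\xi-\xi'|\le e^{-14R}$ and $q\in I\setminus\mathcal E$. Either $f(q;\xi)=0$, or (B.3) applies along the whole segment from $\xi'$ to $\xi$. So, for all $q\in I$,
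$$\min\{f(q;\xi),e^R\}\le u(q;\xi'):=f(q;\xi')+Ce^{-2R}\mathbf 1_I(q)+e^R\mathbf 1_{\mathcal E}(q).$$
The last two terms have integral at most $Ce^{-R}$. By subadditivity of the square root and the Cauchy–Schwarz inequality, for large $n$,
$$\int\sqrt{u(q;\xi')f_t^0(q)}\,dq\le1-H(\xi',X_t)+1/n.\tag{B.4}$$

*Step 2: a net.* The polynomial tail bound and the Borel–Cantelli lemma give $Q_1,\dots,Q_n\in I$ for all large $n$, almost surely. We have
$$\tilde X_{it}(\theta)=b_i^{t-1}\tilde x_i+\sum_{j=0}^{t-2}b_i^j\big(a_i+c_ie^{-d_iQ_{t-1-j}}\big),$$
and $e^{-d_iQ_t}\le e^{R|\mu_0|}$ on the convex set $\Theta(R)$. Differentiation shows that, for large $n$, each $\xi_t$ with $t\le n$ has Lipschitz constant at most $e^{(3+|\mu_0|)R}$ there. Choose a deterministic net of $\Theta(R)$ with mesh $e^{-(17+|\mu_0|)R}$ and $N_n\le e^{CR}$ points. Let $\theta'$ be a net point nearest to $\theta$.

*Step 3: an exponential bound.* For a fixed net point, $\xi_t(\theta')$ is $\mathcal F_{t-1}$-measurable. By (B.4) and successive conditioning,
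$$E\prod_{t\le n}\left[\left(\frac{u(Q_t;\xi_t(\theta'))}{f_t^0(Q_t)}\right)^{1/2}e^{H_t(\theta')-1/n}\right]\le1.$$
By Markov's inequality, outside an event of probability $n^{-2}$, the product is at most $n^2N_n$ at every net point. Take logarithms, apply Borel–Cantelli, and use (B.2) to replace $\sum_t\log f_t^0(Q_t)$ by $L_n(\theta_0)$. ∎

**Lemma B.2.** *For each $\delta>0$ there is $h>0$ such that $D(\xi,x^\circ)\ge\delta$ implies $H(\xi,x^\circ)\ge h$, for all $\xi\in\mathbb R^{k+2}$ and $x^\circ\in K$.*

*Proof.* Suppose $H(\xi_m,x_m^\circ)\to0$ and $x_m^\circ\to x^\circ$. It suffices to find a subsequence along which $D\to0$.

The distribution functions converge to $F(\cdot\,;\mu_0,x^\circ)=e^{-V^\circ}$, so $\limsup\mu_m\le\mu_0$. Their $e^{-k}$-quantiles $\bar q_m=\mu_m+\sigma_m$ converge to $\bar q=\mu_0+\sigma^\circ$. In particular, $\liminf\sigma_m\ge\sigma^\circ$. For $q>\mu_0$,
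$$\sum_j\Big(1+\frac{q-\bar q_m}{\sigma_m}\Big)^{-\alpha_{jm}}\to V^\circ(q).$$
The $j$th term is at least $\exp\{\alpha_{jm}(\bar q_m-q)/\sigma_m\}$. Taking $q\in(\mu_0,\bar q)$ shows that $\alpha_{jm}/\sigma_m$ is bounded.

If $\sigma_m\to\infty$ along a subsequence, a further subsequence gives $V^\circ(q)=\sum_je^{-\lambda_j(q-\bar q)}$ with finite $\lambda_j$. This is impossible, because $V^\circ(q)\to\infty$ as $q\downarrow\mu_0$.

Thus $(\mu_m,\sigma_m,\alpha_{1m},\dots,\alpha_{km})$ has a finite subsequential limit, with $\mu\le\mu_0$, $\sigma>0$ and $\alpha_j\ge0$. It satisfies $\sum_j(\sigma/(q-\mu))^{\alpha_j}=V^\circ(q)$ for $q>\mu_0$. Divergence at $\mu_0$ forces $\mu=\mu_0$, and hence $\sigma=\sigma^\circ$. Linear independence of distinct powers identifies the $\alpha_j$ up to order. ∎

In the next lemma, the fitted parameter is unrestricted in $\Theta_*$, and the permutation matching fitted to true risks may change with time.

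**Lemma B.3.** *For every open $U\supset\mathcal O$ there is $\delta>0$ such that, almost surely, for all large $n$, every $\theta\in\Theta_*\setminus U$ satisfies $D_t(\theta)>\delta$ for at least $\delta n$ indices $t\le n$.*

*Proof.* Put $N=k+2$ and fix $x$ in the support of $\pi$. By ergodicity, the empirical law of $(X_t,Q_t,\dots,Q_{t+N-1})$ converges weakly almost surely. The support of its limit contains $\{x\}\times(\mu_0,\infty)^N$.

Suppose the assertion fails for every $\delta=1/m$. For each $m$ we can then choose a sample path, a size $n_m\ge m$ and a parameter $\theta_m\notin U$ with two properties. The empirical laws at size $n_m$ converge to the same limit as $m\to\infty$, and $D_t(\theta_m)\le1/m$ for all but $n_m/m$ indices $t\le n_m$.

Fix $q=(q_0,\dots,q_{N-1})\in(\mu_0,\infty)^N$. Every neighborhood of $(x,q)$ is visited with positive lower frequency. The fraction of windows of length $N+1$ that contain an exceptional index or extend past $n_m$ tends to zero. A diagonal choice therefore gives times $t_m$ with
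$$(X_{t_m},Q_{t_m},\dots,Q_{t_m+N-1})\to(x,q),\qquad \max_{0\le s\le N}D_{t_m+s}(\theta_m)\to0.\tag{B.5}$$
In particular, $\mu_m\to\mu_0$.

*Step 1: limits of the fitted recursions.* Let $g_{im}$ be the function $g_i$ under $\theta_m$. By (B.5), the values
$$g_{im}(Q_{t_m})=\tilde X_{i,t_m+1}(\theta_m)-b_{im}\tilde X_{i,t_m}(\theta_m)$$
are bounded in $m$. Since $q_0$ is arbitrary and $g_{im}$ is monotone, the $g_{im}$ are locally uniformly bounded on $(\mu_0,\infty)$. So are their derivatives, because $|g_{im}'|$ is nonincreasing.

Fix $u_*>\mu_0$. Pass to a subsequence along which $b_{im}\to\bar b_i$, the numbers $g_{im}(u_*)$ and $g_{im}'(u_*)$ converge, and $d_{im}$ converges in $[0,\infty]$. If $d_{im}\to\infty$, the identity $g_{im}'(v)=g_{im}'(u)e^{-d_{im}(v-u)}$ for $u<v$ shows that $g_{im}$ tends locally uniformly to a constant. Otherwise, we can pass to the limit in
$$g_{im}(u)=g_{im}(u_*)+g_{im}'(u_*)\int_0^{u-u_*}e^{-d_{im}v}\,dv.$$
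In both cases, $g_{im}$ converges locally uniformly to a real-analytic function $\bar g_i$. If $\bar g_i(u)=a+ce^{-du}$ with $c\ne0$ and $d>0$, these formulas also give $(a_{im},c_{im},d_{im})\to(a,c,d)$.

*Step 2: identification.* Let $x^{(s)}(q)$ be the true recursion started at $x$ with inputs $q_0,\dots,q_{s-1}$. By (B.5), for each $q$ there are permutations $\omega_0,\dots,\omega_N$ such that, for all $i$,
$$x^{(s+1)}_{\omega_{s+1}(i)}(q)=\bar g_i(q_s)+\bar b_i\,x^{(s)}_{\omega_s(i)}(q),\qquad0\le s<N.\tag{B.6}$$
There are finitely many choices of permutations, so one choice works on a set of positive Lebesgue measure. By analyticity, it works for every $q$.

Fix $i$ and write $j_s=\omega_s(i)$. Differentiating (B.6) in $q_s$ shows that $\bar g_i(u)=\bar a_i+\bar c_ie^{-\bar d_iu}$, where $(\bar c_i,\bar d_i)=(c^0_{j_s},d^0_{j_s})$ for $1\le s\le N$. Differentiating in $q_{s-1}$ then gives $\bar b_i=b^0_{j_s}$ for $2\le s\le N$.

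By (B.1), coordinates with the same $(b^0,c^0,d^0)$ have the same value of $x_j-m_j$ on the support of $\pi$. The true recursion preserves this property. Hence (B.6) reduces to
$$m_{j_{s+1}}=\bar a_i+\bar b_im_{j_s},\qquad2\le s<N.$$
Two of the $k+1$ indices $j_2,\dots,j_N$ coincide. A periodic point of the contraction $v\mapsto\bar a_i+\bar b_iv$ is its fixed point. Therefore $\bar a_i=(1-\bar b_i)m_{j_N}=a^0_{j_N}$.

Along the subsequence, the $i$th block of $\theta_m$ thus converges to $\vartheta^0_{\omega_N(i)}$ for every $i$. So $\theta_m$ converges to a point of $\mathcal O$, contradicting $\theta_m\notin U$. ∎

### B.3 Proof of Theorem 3.1

(i) Take $\delta$ from Lemma B.3, and take $h$ from Lemma B.2 applied with $\delta/2$. Set $\eta=2h\delta/(C_0+1)$ and apply Lemma B.1 with $R_n=\eta n$. If $\theta\in\Theta(\eta n)\setminus U$, its companion satisfies $D_t(\theta')\ge\delta/2$ at no fewer than $\delta n$ times. Hence
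$$L_n^{\eta n}(\theta)-L_n(\theta_0)\le-2h\delta n+C_0\eta n=-\eta n.$$
Consistency follows because $L_n^R$ and $\Theta(R)$ increase with $R$, while eventually $\theta_0\in\Theta(R_n)$ and $L_n^{R_n}(\theta_0)=L_n(\theta_0)$.

(ii) Let $\tau$ be the index of the smallest of $Q_1,\dots,Q_n$. Almost surely, $\tau\ge2$ for large $n$. Take $\mu=Q_\tau-1$ and $a_1=R_n$, and set all other parameters to zero. This point lies in $\Theta(R_n)$ for large $n$.

For $t\ge2$, formula (3) gives $\ell_t\ge-k-2\log(1+Q_t-\mu_0)$, and it gives $\ell_\tau\ge R_n-k$. The term $\ell_1$ is bounded below as $n$ varies. By the ergodic theorem, $L_n^{R_n}\ge R_n-Cn$ at this point eventually, with $C$ deterministic. Near $\mathcal O$, (B.2) gives $L_n^{R_n}\le Cn$. Any $A>2C$ works. ∎

### B.4 Proof of Theorem 3.2

*Step 1: the information matrix.* If two tail blocks coincide, their scores coincide and $\mathbf M_0$ is singular. Suppose now that the blocks are distinct.

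For distinct $j,l\ge1$ and given $X_{t-2}$, the difference $X_{jt}-X_{lt}$ is analytic in $(Q_{t-2},Q_{t-1})$. It is nonconstant unless the two blocks share $(b^0,c^0,d^0)$. In that case it equals $m_j-m_l\ne0$, by (B.1). Hence the $\alpha_{jt}$ are almost surely distinct.

Suppose $v^T\mathbf M_0v=0$. Let $\zeta_{it}$ be the derivative at $\theta_0$, in direction $v$, of the $i$th infinite-past filter. Given the past, the derivative of $f$ in direction $(v_\mu,\zeta_t)$ vanishes for all $q$. By integration, so do the derivatives of $F$ and $V$. Thus
$$\sum_j\alpha_{jt}(\sigma_t/y)^{\alpha_{jt}}\Big\{\frac{v_\mu}{y}+\zeta_{0t}+\zeta_{jt}\log\frac{\sigma_t}{y}\Big\}=0\qquad(y>0).$$
The functions $y^{-\alpha}$ and $y^{-\alpha}\log y$, over distinct $\alpha$, are linearly independent. The power $y^{-1-\max_j\alpha_{jt}}$ gives $v_\mu=0$. The logarithmic terms then give $\zeta_{jt}=0$ for $j\ge1$, and finally $\zeta_{0t}=0$.

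By stationarity this holds for all $t$. Differentiating (2) now yields
$$v_{a_i}+v_{b_i}X_{it}+(v_{c_i}-c_i^0v_{d_i}Q_t)e^{-d_i^0Q_t}=0.$$
Conditioning on the past gives $v_{c_i}=v_{d_i}=0$. Since $X_{it}$ is nondegenerate, $v_{a_i}=v_{b_i}=0$ as well. Hence $\mathbf M_0$ is positive definite.

*Step 2: a polynomial rate for the endpoint.* Take a compact box containing the unit neighborhoods of all $\xi_t(\theta)$ with $\theta\in U_1$. Let $I'$ be a nondegenerate compact interval strictly to the right of all locations in this box. The function
$$\Gamma(\xi,x^\circ)=\int_{I'}\{F(q;\xi)-F(q;\mu_0,x^\circ)\}^2\,dq$$
is real-analytic near the product of the box with $K$. If it vanishes, the two functions $V$ agree on $(\mu\vee\mu_0,\infty)$ by analyticity. Their divergence at the endpoints then forces $\mu=\mu_0$.

We apply the Łojasiewicz inequality [1, Theorem 6.4]. It states that if $\Gamma$ and $\Gamma'$ are real-analytic near a compact box, and every zero of $\Gamma$ in the box is a zero of $\Gamma'$, then $|\Gamma'|^{p_2}\le C|\Gamma|$ on the box for some $p_2\ge1$. Consequently,
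$$|\mu-\mu_0|^{p_2}\le C\,\Gamma(\xi,x^\circ)\le C'H(\xi,x^\circ).$$

Use Lemma B.1 with $R_n=\log^2n$. By (B.2), the cap is eventually inactive on $U_1$. If $\theta\in U_1$ and $L_n(\theta)\ge L_n(\theta_0)$, its companion satisfies $n|\mu'-\mu_0|^{p_2}\le C\log^2n$. Almost surely, for large $n$, every such $\theta$ therefore satisfies
$$|\mu-\mu_0|\le n^{-\kappa},\qquad \kappa=1/(4p_2)\le1/4.\tag{B.7}$$

*Step 3: concavity.* For a closed ball $U_0\subset U_1$ centered at $\theta_0$, let $\mathcal B_n$ be the convex set of $\theta\in U_0$ satisfying (B.7). It contains every maximizer over $U_0$.

All negative moments of $Q_t-\mu_0$ are finite. Hence $\min_{t\le n}(Q_t-\mu_0)\ge2n^{-\kappa}$ eventually, almost surely. On $\mathcal B_n$, the ratios $(Q_t-\mu)/(Q_t-\mu_0)$ then lie in $[1/2,3/2]$. The derivatives of $\ell_t$ up to order three are thus bounded by $CW_t$ there.

Differentiation under the integral shows that $\nabla\ell_t^*(\theta_0)$ is a square-integrable martingale difference sequence, and that $E\nabla^2\ell_t^*(\theta_0)=-\mathbf M_0$. By the ergodic theorem and (B.2), almost surely and uniformly on $\mathcal B_n$,
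$$|n^{-1}\nabla^2L_n(\theta)+\mathbf M_0|\le C|\theta-\theta_0|+o(1),\tag{B.8}$$
where $C$ is deterministic and does not depend on $U_0$. For small $U_0$, all eigenvalues of $\nabla^2L_n$ are eventually at most $-cn$ on $\mathcal B_n$. The maximizer $\hat\theta_n$ is therefore unique. Comparing its likelihood with that of $\theta_0$ gives
$$|\hat\theta_n-\theta_0|\le C|\nabla L_n(\theta_0)|/n.$$

*Step 4: the limit law.* The martingale $\sum_tt^{-2/3}\nabla\ell_t^*(\theta_0)$ is bounded in $L^2$. Kronecker's lemma and (B.2) give $\nabla L_n(\theta_0)=o(n^{2/3})$ almost surely. Thus $|\hat\theta_n-\theta_0|=o(n^{-1/3})$. Eventually $\hat\theta_n$ is interior to $\mathcal B_n$ and solves the score equation. By (B.8),
$$\sqrt n(\hat\theta_n-\theta_0)=(\mathbf M_0+o(1))^{-1}n^{-1/2}\nabla L_n(\theta_0).$$
Asymptotic normality follows from (B.2) and the central limit theorem for stationary ergodic square-integrable martingale differences [2].

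Finally, replacing $\hat\theta_n$ by $\theta_0$ changes the average outer product of scores by at most $C|\hat\theta_n-\theta_0|\,n^{-1}\sum_{t\le n}W_t^2$, which tends to zero. At $\theta_0$, the average converges to $\mathbf M_0$ by (B.2) and the ergodic theorem. ∎

### B.5 Proof of Theorem 3.3

(i) Shrink $U_0$ so that $U_0\subset\Theta$. This does not change $\hat\theta_n$ for large $n$. Apply (4) with $U$ equal to the union of the interior of $U_0$ and the complement of $\Theta$. Eventually, every maximizer of $L_n^{R_n}$ over $\Theta\cap\Theta(R_n)$ lies in $U_0$. For large $n$, we have $U_0\subset\Theta(R_n)$ and $L_n^{R_n}=L_n$ on $U_0$. Theorem 3.2 finishes the proof.

(ii) On $\Theta_n$, the filters satisfy $|\tilde X_t(\theta)|\le M_n:=|\tilde x|+C/\varepsilon_n=o(\log n)$. By (3),
$$f\le\sigma^{-1}\sum_j\alpha_jz_j^{1+1/\alpha_j}e^{-z_j}.$$
Since $z^ve^{-z}\le v^v$, it follows that
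$$\sup_t\sup_{\Theta_n}\ell_t\le\log k+2M_n+(1+e^{M_n})\log(1+e^{M_n})=n^{o(1)}.$$
For large $n$, we thus have $L_n=L_n^{\eta n}$ on $\Theta_n$, and $\hat\theta_n\in\Theta_n\subset\Theta\cap\Theta(\eta n)$. Part (i) applies. If $\max_i|b_i|<1$ throughout $\Theta$, take $\varepsilon_n=(\log n)^{-1/2}$; compactness gives $\Theta_n=\Theta$ eventually.

(iii) Work along a subsequence with $\varepsilon_n\le A/\log n$, where $A\ge1$. Put $\bar\alpha=e^{|\tilde x|}$ and $p=3\bar\alpha+2$. Let $\Theta$ be the union of $U_0$ and the compact set
$$\Big\{\theta:\ |\mu-\mu_0|\le1,\ \vartheta_0=\vartheta_0^0,\ \vartheta_1=\dots=\vartheta_k=\big(-(p+1)A-e^{-\mu_0},\,b,\,1,\,1\big),\ 0\le b\le1\Big\}.$$
This second set misses $\mathcal O$, so $\Theta$ is admissible for small $U_0$.

Take $b=1-A/\log n$ in the second set. The fitted log-scale is bounded, and for $j\ge1$,
$$-C\log n\le\tilde X_{jt}\le|\tilde x|-(p+1)(1-b^{t-1})\log n.$$
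The fitted tail indices are therefore always at most $\bar\alpha$. For large $n$, they are at most $n^{-p}$ whenever $t>\log^3n$.

Let $\tau$ again be the index of the sample minimum. With probability tending to one,
$$\min_{s<t\le n}|Q_s-Q_t|\ge n^{-3},\qquad \max_{t\le n}Q_t\le n^C,\qquad \tau>\log^3n,\qquad Q_\tau\le\mu_0+1.\tag{B.9}$$
The first statement follows from the bounded conditional densities, and the second from the tail bound. For the last two, choose $u_n\downarrow\mu_0$ with $P(Q_1\le u_n)=n^{-1/2}$. The probability that $Q_t\le u_n$ for some $t\le\log^3n$ tends to zero. The number of $t\le n$ with $Q_t\le u_n$ has mean $\sqrt n$ and, by geometric $\phi$-mixing, variance $O(\sqrt n)$. It is therefore positive with probability tending to one.

On the event (B.9), set $\mu=Q_\tau-\exp(-n^p)$. The resulting parameter belongs to $\Theta_n$ for large $n$. For $t\ne\tau$, we have $n^{-3}\le Q_t-\mu\le2n^C$, so (3) gives $\ell_t\ge-Cn^{3\bar\alpha}$. At $t=\tau$, every $z_j$ lies in $[1,e^2]$, so $\ell_\tau\ge n^p-C\log n$. Hence
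$$\sup_{\Theta_n}L_n\ge n^p-Cn^{p-1}.$$
By (B.2), $\sup_{U_0}L_n\le Cn$. Thus no global maximizer lies in $U_0$. ∎
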